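# A SHORT PROOF OF THE ERROR BOUND FOR SIMULTANEOUS GREEDY PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous Orthogonal Matching Pursuit approximates $K$ signals with one common set of $T$ elementary signals. Tropp, Gilbert, and Strauss proved that its error is within an explicit factor of the optimal error when the elementary signals are weakly correlated.

This paper derives their theorem, with the same hypothesis and the same constant, from two triangle inequalities and one inner-product identity. The proof uses no pseudoinverse, no operator-norm or eigenvalue estimate, and no result from the sparse approximation literature. A separate section extends the argument to obtain a factor that stays bounded as $T$ grows, provided that $T$ times the coherence stays bounded away from one half.

## 1. INTRODUCTION

Signals are vectors in $\mathbb{C}^d$, and $^*$ denotes the conjugate transpose. Matrices of equal size have the inner product $\langle X,Y\rangle=\operatorname{tr}(Y^*X)$, whose norm is the Frobenius norm $\|\cdot\|_{\mathrm F}$. For a row or column vector, $\|\cdot\|_p$ is the $\ell_p$ norm of its entries.

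Fix a *dictionary*, that is, a finite family $\{\varphi_\omega:\omega\in\Omega\}$ of unit vectors spanning $\mathbb{C}^d$. These vectors are the *atoms*, and they form the columns of a matrix $\Phi$. The *coherence* of the dictionary is

$$\mu=\max_{\lambda\ne\omega}|\varphi_\lambda^*\varphi_\omega|.$$

Given a $d\times K$ matrix $S$ of signals, the *simultaneous sparse approximation problem* is

$$\min\ \|S-\Phi X\|_{\mathrm F}^2\quad\text{over all } X \text{ with at most } T \text{ nonzero rows.}\tag{SSA}$$

Let $\Lambda_{\rm opt}$ be a set of $T$ indices that supports a solution. Let $A_{\rm opt}$ be the columnwise orthogonal projection of $S$ onto the span of the corresponding atoms. Tropp, Gilbert, and Strauss proposed Simultaneous Orthogonal Matching Pursuit (S-OMP) for this problem and established the following guarantee [1, Thm. 1].

**Theorem 1** *If $\mu T<\frac12$, then for every $S$ the output $A_T$ of $T$ iterations of S-OMP satisfies*

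$$\|S-A_T\|_{\mathrm F}\le\sqrt{1+\frac{KT(1-\mu T)}{(1-2\mu T)^2}}\ \|S-A_{\rm opt}\|_{\mathrm F}.$$

*Thus $A_T=S$ whenever $A_{\rm opt}=S$.*

The proof outlined in [1] and developed in [2] follows Tropp's analysis for one signal [3]. It divides $\Phi$ into the optimal atoms $\Phi_{\rm opt}$ and the remaining atoms $\Psi_{\rm opt}$, and it splits a ratio of correlations into two fractions. Four estimates follow. Two of them control the fractions through the pseudoinverse norms $\|\Phi_{\rm opt}^+\Psi_{\rm opt}\|_{1,1}$ and $\|\Phi_{\rm opt}^+\|_{2,1}$. Two more, taken from [4], bound those norms through the inverse of a Gram matrix. We know of no simpler earlier proof of the full theorem. The short proof of Wang and Shim [5] treats one exactly sparse signal, and it uses a spectral bound for the Gram matrix.

Our proof needs none of the four estimates. At the first wrong selection, it compares the largest coefficient $m$ of $A_{\rm opt}$ minus the current approximation with the largest correlation $g$ between an atom and the residual. The triangle inequality bounds both numbers, and the excess squared error is at most $Tmg$.

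Each ingredient has a history. Testing the residual against the atom with the largest coefficient is a classical device for one signal. See Gilbert, Muthukrishnan, and Strauss [6], Donoho, Elad, and Temlyakov [7], and, recently, [8, Thm. 1.2]. Pairing the residual with an expansion in atoms is standard in work on the convergence rates of greedy algorithms [9]. The reduction to the first wrong selection is the one in [1, 3]. Our contribution is to observe that the product $Tmg$ yields exactly the constant of Theorem 1. If one bounds $m$ alone and expands the squared error, the factor $1-\mu T$ becomes $1+\mu(T-1)$, and the result is weaker.

Section 2 recalls the algorithm, and Section 3 gives the complete proof of Theorem 1. Section 4, which that proof does not need, removes the leading factor $T$ from the constant.

## 2. THE ALGORITHM

The *score* of an atom $\varphi_\omega$ against a $d\times K$ matrix $R$ is $\|\varphi_\omega^*R\|_1$, the sum of its absolute correlations with the columns of $R$.

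**Algorithm 2 (S-OMP [1])**

INPUT: the signal matrix $S$ and the number $T$.

OUTPUT: the index set $\Lambda_T$, the approximation $A_T$, and the residual $R_T$.

PROCEDURE: Start from $\Lambda_0=\emptyset$, $A_0=0$, and $R_0=S$. For $t=1,\dots,T$:

1. *Choose an index $\lambda_t$ whose atom has the highest score against $R_{t-1}$, breaking ties arbitrarily. Put $\Lambda_t=\Lambda_{t-1}\cup\{\lambda_t\}$.*
2. *Obtain $A_t$ by projecting the columns of $S$ orthogonally onto $\operatorname{span}\{\varphi_j:j\in\Lambda_t\}$. Put $R_t=S-A_t$.*

The spans are nested, so $\|R_t\|_{\mathrm F}$ never increases. An atom that has already been selected has score zero, while a nonzero residual gives some atom a positive score. Hence the $T$ selected indices are distinct unless $R_T=0$.

## 3. PROOF OF CORRECTNESS

Write

$$E=S-A_{\rm opt},\qquad \varepsilon=\max_{\omega\in\Omega}\|\varphi_\omega^*E\|_1,\qquad \delta=\mu T.$$

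The number $\varepsilon$ appears in [1] as $\|\Phi^*(S-A_{\rm opt})\|_{\infty,\infty}$. Since $A_{\rm opt}$ is an orthogonal projection of $S$, we have $\varphi_j^*E=0$ for every $j\in\Lambda_{\rm opt}$.

We first show that the residual is already small when S-OMP makes its first wrong selection. This is [1, Thm. 3] in contrapositive form.

**Theorem 3** *Let $\delta<\frac12$. If $\Lambda_t\subseteq\Lambda_{\rm opt}$ and $\lambda_{t+1}\notin\Lambda_{\rm opt}$, then*

$$\|R_t\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2+\frac{T(1-\delta)}{(1-2\delta)^2}\,\varepsilon^2.$$

**Proof.** All sums run over $\Lambda_{\rm opt}$. The columns of $R_t-E=A_{\rm opt}-A_t$ lie in the span of the optimal atoms, so there are row vectors $c_j\in\mathbb{C}^K$ with

$$R_t=E+\sum_j\varphi_jc_j.$$

Let $m=\|c_i\|_1$ be the largest of the norms $\|c_j\|_1$. Put $\lambda=\lambda_{t+1}$, and let $g=\|\varphi_\lambda^*R_t\|_1$ be the highest score. The triangle inequality gives

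$$g\ \ge\ \|\varphi_i^*R_t\|_1=\Big\|c_i+\sum_{j\ne i}(\varphi_i^*\varphi_j)\,c_j\Big\|_1\ \ge\ m-\delta m,\tag{1}$$

$$g\ =\ \Big\|\varphi_\lambda^*E+\sum_j(\varphi_\lambda^*\varphi_j)\,c_j\Big\|_1\ \le\ \varepsilon+\delta m.\tag{2}$$

Therefore

$$m\le\frac{\varepsilon}{1-2\delta}\qquad\text{and}\qquad g\le\varepsilon+\delta m\le\frac{(1-\delta)\,\varepsilon}{1-2\delta}.$$

By orthogonality, $\langle R_t,E\rangle=\|E\|_{\mathrm F}^2$. Since $|\langle u,v\rangle|\le\|u\|_1\|v\|_1$ and no score exceeds $g$,

$$\|R_t\|_{\mathrm F}^2-\|E\|_{\mathrm F}^2=\langle R_t,R_t-E\rangle=\sum_j\langle\varphi_j^*R_t,\,c_j\rangle\le Tgm\le\frac{T(1-\delta)}{(1-2\delta)^2}\,\varepsilon^2.\qquad\square$$

**Corollary 4** ([1, Cor. 4]) *If $\delta<\frac12$, then*

$$\|R_T\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2+\frac{T(1-\delta)}{(1-2\delta)^2}\,\varepsilon^2.$$

**Proof.** If $R_T=0$ or $\Lambda_T=\Lambda_{\rm opt}$, the bound is immediate. Otherwise the $T$ selected indices are distinct, and one of them lies outside $\Lambda_{\rm opt}$. Apply Theorem 3 to the first such index $\lambda_{t+1}$, and use $\|R_T\|_{\mathrm F}\le\|R_t\|_{\mathrm F}$. $\square$

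For every atom, the Cauchy–Schwarz inequality gives

$$\|\varphi_\omega^*E\|_1^2\le K\|\varphi_\omega^*E\|_2^2\le K\|E\|_{\mathrm F}^2.$$

Substituting $\varepsilon^2\le K\|E\|_{\mathrm F}^2$ into Corollary 4 completes the proof of Theorem 1.

Coherence entered only in (1) and (2), where $\delta$ bounds the total absolute correlation of one atom with at most $T$ others. The least such bound is the *cumulative coherence* $\mu_1(T)\le\mu T$ used in [2, 3]. The same proof therefore gives all three results with $\mu_1(T)$ in place of $\mu T$.

## 4. DEPENDENCE ON THE NUMBER OF ATOMS

The experiments in [1] did not show the growth with $T$ that Theorem 1 allows. By applying (1) and (2) at every wrong selection, we can rule out this growth when $\mu T$ stays away from $\frac12$.

**Theorem 5** *If $\mu T<\frac12$, then for every $S$,*

$$\|S-A_T\|_{\mathrm F}^2\le\left(1+\frac{3K(1+\mu T)}{(1-2\mu T)^3}\right)\|S-A_{\rm opt}\|_{\mathrm F}^2.$$

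*If $\mu T<\frac14$, the fraction may be replaced by $K(1+\mu T)/(1-4\mu T)^2$.*

For one signal, factors independent of $T$ were obtained in [10, 11, 12] by running the algorithm for more than $T$ iterations. The closest result is due to Livshitz [12, Thm. 1], who obtains the error factor $3$ after $2T$ iterations when $\mu T\le\frac1{20}$. For $K=1$ and the same hypothesis, Theorem 5 gives the factor $\frac{13}{8}$ after $T$ iterations. We borrow from [12] the idea of charging wrong selections to the optimal error. Extra iterations are unnecessary because, after $T$ iterations, there are exactly as many wrong selections as missed optimal atoms.

**Proof.** We may assume that $R_T\ne0$ and that the set $M=\Lambda_{\rm opt}\setminus\Lambda_T$ of missed indices has size $n\ge1$. Then exactly $n$ selected indices lie outside $\Lambda_{\rm opt}$. Call them $\omega_0,\dots,\omega_{n-1}$, in order of selection. For $0\le b\le n$, put

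$$U_b=\Lambda_{\rm opt}\cup\{\omega_0,\dots,\omega_{b-1}\},$$

and let $E_b$ be the residual of $S$ after projection onto the span of the atoms indexed by $U_b$. In particular, $E_0=E$.

For $b<n$, set $\varepsilon_b=\|\varphi_{\omega_b}^*E_b\|_1$. Orthogonal projection minimizes the error, so

$$\|E_{b+1}\|_{\mathrm F}^2\le\|E_b-\varphi_{\omega_b}\varphi_{\omega_b}^*E_b\|_{\mathrm F}^2=\|E_b\|_{\mathrm F}^2-\|\varphi_{\omega_b}^*E_b\|_2^2\le\|E_b\|_{\mathrm F}^2-\frac{\varepsilon_b^2}{K}.$$

Summing over $b$ gives

$$\sum_{b<n}\varepsilon_b^2\le K\|E\|_{\mathrm F}^2.\tag{3}$$

Now fix $b<n$, and suppose that $\omega_b$ is selected at iteration $t+1$. Since $\Lambda_t\subseteq U_b$, we can write

$$R_t=E_b+\sum_{j\in U_b}\varphi_jc_j,\qquad m=\max_{j\in U_b}\|c_j\|_1.$$

The set $U_b$ has $T+b$ elements and omits $\omega_b$, and its atoms are orthogonal to the columns of $E_b$. Hence (1) and (2) hold with $E_b$, $\varepsilon_b$, and $\mu(T+b)$ in place of $E$, $\varepsilon$, and $\delta$. Neither inequality requires $\delta<\frac12$. Together they yield

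$$w_b\,m^2\le\varepsilon_b^2,\qquad\text{where } w_b=\big(1-2\mu(T+b)\big)_+^2\tag{4}$$

and $x_+=\max\{x,0\}$.

The matrix $A_t+\sum_{j\in U_b\setminus M}\varphi_jc_j$ uses only atoms from $\Lambda_T$, so it approximates $S$ no better than $A_T$ does. Thus

$$\|R_T\|_{\mathrm F}^2\le\Big\|E_b+\sum_{j\in M}\varphi_jc_j\Big\|_{\mathrm F}^2=\|E_b\|_{\mathrm F}^2+\Big\|\sum_{j\in M}\varphi_jc_j\Big\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2+n(1+\mu T)\,m^2.\tag{5}$$

For the last step, expand the squared norm of the sum. It has $n$ diagonal terms, each at most $m^2$, and fewer than $nT$ other terms, each of modulus at most $\mu m^2$.

Combine (4) and (5) to obtain

$$w_b\big(\|R_T\|_{\mathrm F}^2-\|E\|_{\mathrm F}^2\big)\le n(1+\mu T)\,\varepsilon_b^2.$$

Averaging over $b$ and using (3), we find that

$$\bar w\,\big(\|R_T\|_{\mathrm F}^2-\|E\|_{\mathrm F}^2\big)\le K(1+\mu T)\,\|E\|_{\mathrm F}^2,\qquad\text{where }\bar w=\frac1n\sum_{b<n}w_b.$$

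Put $\gamma=1-2\mu T\in(0,1]$. Since $2\mu<1/T\le1/n$, comparison with a left Riemann sum gives

$$\bar w\ge\frac1n\sum_{b<n}\Big(\gamma-\frac bn\Big)_+^2\ge\int_0^1(\gamma-s)_+^2\,ds=\frac{\gamma^3}{3}.$$

This proves the first claim. If $\mu T<\frac14$, then every $w_b$ is at least $(1-4\mu T)^2$, which proves the second. $\square$

The dependence on $K$ cannot be removed. Take the standard basis of $\mathbb{C}^{2T}$ as the dictionary, and let $K\ge2$ and $\sqrt K<a<K$. Let $S$ have $T$ rows equal to $(1,\dots,1)$ and $T$ rows equal to $(a,0,\dots,0)$. S-OMP selects the rows of the first kind and leaves squared error $Ta^2$, whereas the optimal squared error is $TK$. The ratio tends to $K$ as $a\to K$, and Theorem 5 bounds it by $K+1$.
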